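\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hKL}{\widehat{\mathrm{KL}}}
\newcommand{\BR}{\mathcal{B}_R}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\one}{\mathbf{1}}

\title{The Sharp Error of Kullback--Leibler Divergence Estimation\\ with a Discriminator in an RKHS Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback--Leibler (KL) divergence between two distributions can be estimated by training a discriminator in a ball of a Reproducing Kernel Hilbert Space (RKHS). Ghimire, Gyawali and Wang bounded one of the three components of the resulting error, for smooth kernels and at a rate that depends on the input dimension. We determine the full statistical error for every bounded kernel. Let $B$ be the radius of the ball times the diameter of the feature set. With $m$ samples from each of two arbitrary distributions, we show that the Donsker--Varadhan estimate has statistical error $O\big(\log(1+\sinh(B/2)\sqrt{\log(1/\delta)/m})\big)$ with probability $1-\delta$. We prove a matching lower bound for all estimators, for every kernel, every $m$ and every $B\ge1$. The sample complexity is therefore $\Theta(e^{B}\log(1/\delta)/\epsilon^2)$, whereas existing general bounds give a factor $B^2e^{2B}$. We also show that the usual GAN-based estimate is not optimal: its worst-case total error is of exact order $m^{-1/4}$.
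\end{abstract}

\section{Introduction}
Mutual information estimation and variational inference with implicit distributions both require the KL divergence between distributions that can only be sampled. The common approach trains a discriminator to approximate the log density ratio and averages it over the data \cite{nguyen,avb,mine}. Such estimates can fluctuate heavily, so it is important to know how many samples a discriminator of a given complexity needs.

Ghimire, Gyawali and Wang \cite{ggw} studied this question for a discriminator in a ball of radius $R$ in an RKHS. Their main result \cite[Theorem 2]{ggw} concerns a $C^\infty$ kernel $K$ on an $n$-dimensional domain and a discriminator bounded by $M$. It bounds the probability that the sample mean of the discriminator differs from its expectation by more than $\epsilon$ by
\begin{equation}\label{old}
2\exp\Bigg[\bigg(\frac{4RC_s\sqrt{S_K\|L_s\|}}{\epsilon}\bigg)^{2n/h}-\frac{m\epsilon^2}{4M^2}\Bigg].
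\end{equation}
Here $S_K=\sup_{x,t}K(x,t)$, $h>n$, and $C_s$ and $L_s$ come from a Sobolev embedding. This deviation is only one part of the distance between the estimate and the divergence. The other two parts, the error from training on a finite sample and the bias, were left open in \cite{ggw}. Later work gives rates of order $m^{-1/2}$ for related estimators \cite{arbel,birrell}. To our knowledge, it does not identify how the error depends on the complexity of the discriminator space.

We determine this dependence up to universal constants. First, we bound the full statistical error of the Donsker--Varadhan estimate over the ball. The bound needs no smoothness, involves no dimension, and holds for all pairs of distributions. It depends on the discriminator space through one number $B\le 2R\sqrt{S_K}$. For large $m$ it is of order $e^{B/2}/\sqrt m$, compared with the $Be^{B}/\sqrt m$ that follows from \cite{birrell}. Second, we prove a matching minimax lower bound for each individual kernel. When $B$ is much larger than $\log m$, we also find the leading constant. Finally, we bound the total error of the GAN-based estimate used in \cite{ggw}, and show that its worst-case rate is exactly $m^{-1/4}$. A change of estimator is thus necessary for the optimal bound.

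\section{Related Works}
Nguyen et al.\ \cite{nguyen} estimated divergences by convex risk minimization and obtained the rate $m^{-1/2}$ under metric entropy and boundedness conditions. MINE \cite{mine} optimizes the Donsker--Varadhan objective over neural networks. Kernel versions appear in Ruderman et al.\ \cite{ruderman} and Ahuja \cite{ahuja}. The estimator in our Theorem~\ref{upper} is that of \cite{ahuja}, where it was shown to be consistent. Ghimire, Masoomi and Dy \cite{gmd} continued the analysis of \cite{ggw}, with a bound of the form \eqref{old} and a consistency theorem.

The closest quantitative results are those of Arbel et al.\ \cite[Appendix B]{arbel} and Birrell \cite{birrell}. The former prove the rate $m^{-1/2}$ for a penalized RKHS estimator in the well-specified case. They allow unbounded ratios, but do not determine the optimal dependence on the norm. The latter treats general bounded discriminator classes and arbitrary distributions. Specialized to an RKHS ball with $B\ge1$, it gives an error of order $Be^B/\sqrt m$, where $e^B$ is the Lipschitz constant of the exponential. Rates and deviation inequalities for neural estimators are given in \cite{sg,sk}, and Bach \cite{bach26} analyzes a closed-form spectral estimator under smoothness assumptions.

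It is known that large divergences are hard to estimate. McAllester and Stratos \cite{ms} showed that distribution-free confidence lower bounds cannot exceed $O(\log m)$. Song and Ermon \cite{song} showed that the variance of variational estimators can be exponential in the divergence. On finite alphabets, Bu et al.\ \cite{bu} and Han et al.\ \cite{han} found minimax squared risks that contain the term (ratio bound)$/m$. Our lower bound uses the same kind of perturbation of a rare point as \cite{bu,ms}. The main new fact is the upper bound: an infinite-dimensional RKHS ball is, up to a constant, no harder than its hardest two-point subproblem.

\section{Preliminaries}
\textbf{Reproducing Kernel Hilbert Space:}
Let $K$ be a bounded measurable kernel on a measurable space $\mathcal X$, with separable RKHS $\HK$ and feature map $\phi(x)=K(\cdot,x)$. Let $\BR=\{f\in\HK:\|f\|\le R\}$, and define
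\[
D=\sup_{x,t}\|\phi(x)-\phi(t)\|\le2\sqrt{S_K},\qquad B=RD .
\]
We assume $B>0$. Since $f(x)=\langle f,\phi(x)\rangle$, every $f\in\BR$ satisfies $\sup f-\inf f\le B$. We write $Pf=\int f\,dP$, and $\mu_P=P\phi$ for the mean embedding.

We observe independent samples $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_m\sim Q$, with empirical measures $P_m$ and $Q_m$. For a confidence parameter $L\ge1$ we always write
\[
\tau=\sqrt{L/m}.
\]

\textbf{Concentration Inequalities:}
We use three standard tools \cite{blm,bousquet}. All our function classes are separable in the supremum norm, so suprema may be taken over countable subsets.

\emph{Symmetrization and contraction.} If $F$ is $c$-Lipschitz and $\xi_i$ are independent uniform signs, then for either sign and any bounded class of functions $u$,
\begin{equation}\label{contr}
\E\sup_u\pm(Q_m-Q)F(u)\le\frac{2c}{m}\,\E\sup_u\sum_i\xi_iu(Y_i).
\end{equation}
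We combine this with $\E\|\sum_i\xi_iv(Y_i)\|\le(m\,Q\|v\|^2)^{1/2}$, valid for Hilbert-valued $v$.

\emph{McDiarmid's inequality.} If changing the $i$th of a family of independent variables changes $W$ by at most $c_i$, then $W\le\E W+(L\sum_ic_i^2/2)^{1/2}$ with probability at least $1-e^{-L}$.

\emph{Bousquet's inequality} \cite[Theorem 2.3]{bousquet}. Suppose that every $u$ in a class satisfies $Qu=0$, $Qu^2\le v$ and the one-sided bound $u\le c$. Then, with probability at least $1-e^{-L}$, the variable $Z=\sup_uQ_mu$ satisfies
\begin{equation}\label{bous}
Z\le\E Z+\tau\sqrt{2(v+2c\,\E Z)}+c\tau^2/3 .
\end{equation}

\section{Problem Formulation and Contribution}
\textbf{Discriminator-based Estimation of KL Divergence:}
Let $\sigma$ be the sigmoid function. The GAN-based estimate of \cite{avb,ggw} is $P_mf^m$, where $f^m$ maximizes
\begin{equation}\label{gan}
G_m(f)=P_m\log\sigma(f)+Q_m\log\sigma(-f)
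\end{equation}
over $\BR$. The Donsker--Varadhan estimate and its population version are
\begin{equation}\label{dv}
\hKL=\max_{f\in\BR}\big[P_mf-\log Q_me^f\big],\qquad
\KL_R=\max_{f\in\BR}\big[Pf-\log Qe^f\big].
\end{equation}
The objectives are continuous and concave and $\BR$ is weakly compact, so the maxima are attained. Both values in \eqref{dv} lie in $[0,B]$. Computing $\hKL$ is a convex program in $2m$ variables \cite{ahuja}.

Let $\hat f$ and $f_0$ be maximizers in \eqref{dv}, and normalize them as
\[
\hat g=\hat f-\log Q_me^{\hat f},\qquad g_0=f_0-\log Qe^{f_0},\qquad r=e^{g_0}.
\]
Then $Q_me^{\hat g}=Qr=1$, $\hKL=P_m\hat g$ and $\KL_R=Pg_0$. Since $Qr=1$, there is a point $y_0$ with $g_0(y_0)\le0$. Hence $g_0\le B$ everywhere. From now on $M\in[0,B]$ denotes the $Q$-essential supremum of $g_0$.

\textbf{Sources of Error:}
Since $\hKL$ is the sample mean of a discriminator, the decomposition of \cite{ggw} applies to it:
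\begin{equation}\label{decomp}
\hKL-\KL(P\|Q)=\underbrace{(P_m-P)\hat g}_{\text{deviation from mean}}+\underbrace{P(\hat g-g_0)}_{\text{discriminator induced}}+\underbrace{\KL_R-\KL(P\|Q)}_{\text{bias}} .
\end{equation}
Let $Q_f$ be the distribution with density $e^f/Qe^f$ with respect to $Q$. The identity $\KL(P\|Q)=Pf-\log Qe^f+\KL(P\|Q_f)$ shows that the bias is exactly $-\min_{f\in\BR}\KL(P\|Q_f)$. It vanishes precisely on the class
\[
\mathcal P(K,R)=\{(P,Q):\ Q\text{ arbitrary},\ P=Q_f\text{ for some }f\in\BR\},
\]
which contains all pairs with $\log(dP/dQ)\in\BR$. The first two terms of \eqref{decomp} add up to the statistical error $\hKL-\KL_R$.

\textbf{Overview of Contributions:}
Section~\ref{sec:loc} uses the curvature of the ball to control discriminators in the region where $r$ is large. Its Lemma~\ref{process} is the main technical step. Section~\ref{sec:up} deduces the error bound (Theorem~\ref{upper}), and Section~\ref{sec:low} proves that it is optimal (Theorem~\ref{minimax}). Section~\ref{sec:gan} treats the GAN-based estimate (Theorem~\ref{ganthm}). Section~\ref{sec:control} draws consequences for complexity control and learned kernels.

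\section{Localizing the Discriminator in RKHS}\label{sec:loc}
A function in $\BR$ can come close to the largest possible oscillation only if it is nearly parallel to a difference of two features. This is the usual uniform convexity of a Hilbert ball.

\begin{lemma}\label{cap}
If $f\in\BR$, $s\ge0$ and $f(x)-f(y)\ge B-s$, then
\[
\Big\|\frac fR-\frac{\phi(x)-\phi(y)}{D}\Big\|\le\sqrt{2s/B}.
\]
\end{lemma}
\begin{proof}
Both vectors have norm at most $1$, and their inner product is at least $1-s/B$.
\end{proof}

To compare a discriminator with $g_0$ through Lemma~\ref{cap}, we need a point where both are small. We therefore introduce the deterministic class
\[
\mathcal G=\big\{g=f+c:\ f\in\BR,\ c\in\mathbb R,\ \max\{g(y),g_0(y)\}\le1\text{ for some }y\in\mathcal X\big\}.
\]
It contains $g_0$, and each of its members satisfies $g\le B+1$. We also replace $e^g$ by the positive part of its tangent at $g_0$:
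\begin{equation}\label{psi}
\psi_g=r\,(1+g-g_0)_+,\qquad\text{so that}\qquad r\,(1+g-g_0)\le\psi_g\le e^g .
\end{equation}
The function $\psi_g$ vanishes wherever $g\le g_0-1$. By Lemma~\ref{cap}, discriminators far from $g_0$ then contribute nothing in the region where $r$ is largest.

\begin{lemma}\label{process}
Let $a\in[0,B]$, $w=B-a+3$, $U=\{g_0\le a\}$ and $1\le L\le m/8$. With probability at least $1-e^{-L}$,
\[
\sup_{g\in\mathcal G}\,(Q-Q_m)(\psi_g\one_U)\le74\,w\,e^{a/2}\tau .
\]
\end{lemma}
\begin{proof}[Proof Sketch]
Split $U$ into layers on which $g_0$ is about $B-s$. On one layer, the features lie in a ball of radius of order $D\sqrt{s/B}$. The discriminators that contribute there lie in a ball of radius of order $R\sqrt{s/B}$. The product of these radii is of order $s$, with no factor $B$, and the weights $e^{(B-s)/2}$ make the sum over layers converge. The full proof is in Appendix~\ref{app:process}.
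\end{proof}

\section{Bounding the Total Error of KL Estimates}\label{sec:up}
We first record that the deviation-from-mean error needs no covering numbers. Lemma~\ref{dev} is the classical concentration of the mean embedding \cite{gretton,tolstikhin}. Lemma~\ref{sandwich} then adds the discriminator induced error, and Theorem~\ref{upper} follows by choosing the truncation level $a$.

\begin{lemma}[\cite{gretton,tolstikhin}]\label{dev}
With probability at least $1-e^{-L}$, we have $\sup_{f\in\BR}|(P_m-P)f|\le\sqrt2B\tau$.
\end{lemma}
\begin{proof}
The supremum equals $R\|\mu_{P_m}-\mu_P\|$, and $\E\|\mu_{P_m}-\mu_P\|^2\le D^2/(2m)$. Changing one sample changes the supremum by at most $B/m$. McDiarmid's inequality gives the bound $B(1+\sqrt L)/\sqrt{2m}\le\sqrt2B\tau$.
\end{proof}

\begin{lemma}\label{sandwich}
Let $a$, $w$ and $L$ be as in Lemma~\ref{process}. With probability at least $1-3e^{-L}$,
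\[
-\sqrt2B\tau-\log Q_mr\ \le\ \hKL-\KL_R\ \le\ \sqrt2B\tau+74\,we^{a/2}\tau+w\,\one\{a<M\}.
\]
\end{lemma}
\begin{proof}
Markov's inequality gives $Q(g_0>1)\le1/e$ and $Q_m(\hat g>1)\le1/e$. By Hoeffding's inequality, $Q_m(g_0>1)<1-1/e$ except with probability at most $e^{-2m(1-2/e)^2}\le e^{-m/8}\le e^{-L}$. On this event some $Y_i$ satisfies $\max\{\hat g(Y_i),g_0(Y_i)\}\le1$, so $\hat g\in\mathcal G$. We work on its intersection with the events of Lemmas~\ref{process} and~\ref{dev}.

Using $f_0$ in the empirical objective gives $\hKL\ge P_mg_0-\log Q_mr$. With Lemma~\ref{dev}, this proves the left inequality.

For the right inequality, first-order optimality of $f_0$ on the convex set $\BR$ gives $P(\hat f-f_0)\le Q[r(\hat f-f_0)]$. Since $Qr=1$, we may add any constant to $\hat f-f_0$. By \eqref{psi}, we also have $Q_m(\psi_{\hat g}\one_U)\le Q_me^{\hat g}=1$. Therefore
\[
P(\hat g-g_0)\le Q[r(\hat g-g_0)]\le Q\psi_{\hat g}-1\le(Q-Q_m)(\psi_{\hat g}\one_U)+Q(\psi_{\hat g}\one_{U^c}).
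\]
Lemma~\ref{process} bounds the first term on the right. On $U^c$ we have $1+\hat g-g_0\le B+2-a\le w$, so the second term is at most $w$. It is zero if $a\ge M$. Adding $(P_m-P)\hat g\le\sqrt2B\tau$ completes the proof.
\end{proof}

\begin{theorem}\label{upper}
There is a universal constant $C$ such that, for every bounded kernel, every radius $R$, all distributions $P,Q$, and all $m\ge1$ and $L\ge1$, each of the following holds with probability at least $1-4e^{-L}$:
\begin{align*}
\text{(a)}\qquad|\hKL-\KL_R|&\le C\log\Big(1+\sinh(B/2)\sqrt{L/m}\Big),\\
\text{(b)}\qquad|\hKL-\KL_R|&\le76\,(B-M+3)\sqrt{e^ML/m}.
\end{align*}
In particular, if $(P,Q)\in\mathcal P(K,R)$, then for every $\epsilon>0$,
\begin{equation}\label{new}
\mathrm{Prob}\big(|\hKL-\KL(P\|Q)|\le\epsilon\big)\ge1-4\exp\bigg[-\frac{m\,(e^{\epsilon/C}-1)^2}{\sinh^2(B/2)}\bigg].
\end{equation}
\end{theorem}
\begin{proof}
Put $\ell=\log(1+\tau\sinh(B/2))$. Concavity in $\tau$ and the inequality $1+\sinh x\ge(1+e^x)/2\ge e^{x/2}$ for $x\ge0$ give
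\begin{equation}\label{lin}
B\min\{\tau,1\}\le4\ell .
\end{equation}
Also $(B-M+3)e^{M/2}\ge(B-M+3)(1+M/2)\ge B$. If $L>m/8$, both claims now follow from $|\hKL-\KL_R|\le B$. So assume $L\le m/8$.

Apply \eqref{bous} to the single function $r-1$, with $v=c=e^M$. With probability at least $1-e^{-L}$,
\begin{equation}\label{bern}
\log Q_mr\le\log\big(1+\sqrt2e^{M/2}\tau+e^M\tau^2/3\big)\le2\log(1+e^{M/2}\tau).
\end{equation}
Lemma~\ref{sandwich} with $a=M$, together with \eqref{bern}, proves (b).

For (a), suppose first that $B\ge1$, and put $\ell'=\log(1+\tau e^{B/2})$. Since $e^{B/2}\le4\sinh(B/2)$, we have $\ell'\le4\ell$. By \eqref{lin} and \eqref{bern}, $\sqrt2B\tau\le6\ell$ and $\log Q_mr\le8\ell$. It remains to bound $T=74we^{a/2}\tau+w\one\{a<M\}$.
\begin{itemize}
\item If $\tau e^{B/2}\le1$, take $a=B$. Then $T=222\,\tau e^{B/2}\le222\,\ell'/\log2$.
\item If $\tau e^{B/2}>1$, take $a=2\log(1/\tau)\in(0,B)$. Then $T\le75w$, and $w=2\log(\tau e^{B/2})+3\le(2+3/\log2)\ell'$.
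\end{itemize}
In both cases $T\le475\ell'\le1900\ell$, which proves (a).

Now let $B<1$. For $f\in\BR$ put $\bar f=f-f(y_0)=\langle f,\phi-\phi(y_0)\rangle$, which takes values in $[-1,1]$. Let $W=\sup_f|(Q_m-Q)(e^{\bar f}-1)|$. The class contains the zero function, so $W$ is at most the sum of the two one-sided suprema. Thus \eqref{contr} gives $\E W\le4eB/\sqrt m$. One sample changes $W$ by at most $eB/m$, so $W\le5eB\tau$ with probability at least $1-e^{-L}$. The objectives in \eqref{dv} are unchanged when $f$ is replaced by $\bar f$, and the logarithm is $e$-Lipschitz on $[1/e,\infty)$. With Lemma~\ref{dev} and \eqref{lin}, we obtain $|\hKL-\KL_R|\le(\sqrt2+5e^2)B\tau\le156\ell$.

Hence (a) holds with $C=2000$, a value we have not optimized. Solving for $L$ gives \eqref{new}, which is vacuous when the resulting $L$ is below $1$.
\end{proof}

Unlike \eqref{old}, the bound \eqref{new} measures the distance to the true divergence and has no entropy term. Part (b) shows that the same estimator adapts to easier pairs. Its error is exponential only in the actual height $M$ of the log ratio, and linear in the unused complexity $B-M$.

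\section{Minimax Lower Bound}\label{sec:low}
Let $\epsilon^*(m,\delta)$ be the infimum of all $\epsilon$ for which some estimator is within $\epsilon$ of $\KL(P\|Q)$ with probability at least $1-\delta$, for every $(P,Q)\in\mathcal P(K,R)$. The next theorem shows that, up to constants, it depends on $K$ and $R$ only through $B$.

\begin{theorem}\label{minimax}
Let $0<\delta\le1/8$, and put
\[
\rho(B)=\min\Big\{B^2,\ B,\ \log\Big(1+\sinh(B/2)\sqrt{\log(1/\delta)/m}\Big)\Big\}.
\]
(a) For every bounded kernel, every $R$ and every $m\ge1$, we have $\rho(B)/26\le\epsilon^*(m,\delta)\le C'\rho(B)$, where $C'$ is universal. The upper bound is attained for all $\delta$ by $\min\{\hKL,B^2/8\}$.

(b) Fix $\delta$. Along any sequence of kernels, radii and sample sizes with $m\to\infty$ and $B-\log m\to\infty$,
\[
\epsilon^*(m,\delta)=\big(\tfrac12+o(1)\big)(B-\log m).
\]
\end{theorem}
\begin{proof}
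We prove (a) here and (b) in Appendix~\ref{app:const}. For $f\in\BR$, we have $\KL(Q_f\|Q)=\int_0^1t\operatorname{Var}_{Q_{tf}}(f)\,dt\le B^2/8$. Clipping at $B^2/8$ therefore cannot increase the error, and leaves it at most $\min\{B,B^2/8\}$. Theorem~\ref{upper}(a) with $L=\log(4/\delta)\le2\log(1/\delta)$ gives the upper bound.

For the lower bound, take $L=\log(1/\delta)$, and choose $x_1,x_2$ with $b=R\|\phi(x_1)-\phi(x_2)\|>0$. For each $u\in[0,b]$, some multiple $f\in\BR$ of $\phi(x_1)-\phi(x_2)$ has $f(x_1)-f(x_2)=u$. Let $P$ be uniform on $\{x_1,x_2\}$, and let $Q^u$ give these points the masses $\sigma(-u)$ and $\sigma(u)$. Then $(P,Q^u)\in\mathcal P(K,R)$ and $\KL(P\|Q^u)=\log\cosh(u/2)$.

We compare $u=b$ with $u=b-s$, where $s=\min\{b,\log(1+\tau\cosh(b/2))\}$. Since $2\sinh(s/2)\le e^s-1$,
\[
\KL(Q^b\|Q^{b-s})\le\chi^2(Q^b\|Q^{b-s})=\frac{(\sigma(b)-\sigma(b-s))^2}{\sigma(b-s)\sigma(s-b)}=\frac{\sinh^2(s/2)}{\cosh^2(b/2)}\le\frac{L}{4m}.
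\]
The two laws of the full data thus have KL divergence at most $L/4$. By the Bretagnolle--Huber inequality \cite[Theorem 2.2]{tsybakov}, the two error probabilities of any test between them sum to at least $\frac12e^{-L/4}=\frac12\delta^{1/4}>2\delta$. Hence $\epsilon^*$ is at least half the difference between the two divergences. By concavity of $\tanh$ on $[0,\infty)$,
\[
\epsilon^*\ge\frac14\int_{b-s}^b\tanh(u/2)\,du\ge\frac s8\tanh(b/2)\ge\frac{0.46}{8}\,s\min\{b,1\}.
\]
If $b\ge1$, then $s\ge\rho(b)$. If $b<1$, then $bs\ge(\log2)\min\{b^2,b\tau\}\ge(\log2)\rho(b)$, because $\sinh(b/2)\le b$. In both cases $\epsilon^*\ge\rho(b)/26$. Now let $b$ tend to $B$.
\end{proof}

The two hypotheses have the same $P$, so the lower bound holds even when $P$ is known.

\section{Total Error of the GAN-based Estimate}\label{sec:gan}
We now return to the estimate $P_mf^m$ obtained from \eqref{gan}. Its deviation-from-mean error is $O(m^{-1/2})$ by Lemma~\ref{dev}. Its discriminator induced error can be much larger, even when there is no bias.

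\begin{theorem}\label{ganthm}
(a) Suppose that $f^*=\log(dP/dQ)\in\BR$. Let $A=R\sqrt{S_K}$ and $1\le L\le m$. With probability at least $1-2e^{-L}$,
\[
|P_mf^m-\KL(P\|Q)|\le9(1+A)e^{M/2}(L/m)^{1/4}.
\]
(b) Let $K$ be the linear kernel on the unit ball of $\mathbb R^{m+2}$, and let $R=1$. There are pairs $(P,Q)$, one for each $m$, with $\log(dP/dQ)\in\BR$, such that with probability tending to one
\[
P_mf^m-\KL(P\|Q)\le-m^{-1/4}/20 .
\]
\end{theorem}
\begin{proof}[Proof Sketch]
Part (a) converts an excess logistic risk of order $m^{-1/2}$ into an $L^2(P)$ error. In part (b), the discriminator spends part of its norm on fitting noise. As a result it shrinks a true feature of size $m^{-1/4}$ by a constant factor, and the sample mean inherits this shrinkage. The full proof is in Appendix~\ref{app:gan}.
\end{proof}

All the examples in (b) lie in the unit ball of $\ell^2$, so one kernel with $S_K=1$ and $B=2$ serves for every $m$. On the same examples $\hKL$ has error $O(m^{-1/2})$ by Theorem~\ref{upper}. The mechanism is the first-order bias of plug-in estimators, familiar from semiparametric statistics \cite{dml}.

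\section{Consequences for Complexity Control}\label{sec:control}
For $B\ge1$, $\epsilon<1/26$ and $\delta\le1/8$, Theorem~\ref{minimax} shows that
\[
m=\Theta\big(e^{B}\log(1/\delta)/\epsilon^2\big)
\]
samples are necessary and sufficient. Equivalently, the largest complexity that $m$ samples can support in the worst case is $B=\log\big(m\epsilon^2/\log(1/\delta)\big)+O(1)$. This gives a quantitative target for the complexity control proposed in \cite{ggw}.

In that work the kernel is itself produced by a trained network. Since Theorem~\ref{upper} does not require a correctly specified kernel, it extends to this situation by a union bound.

\begin{corollary}
Let $K_\theta(x,t)=\langle\phi_\theta(x),\phi_\theta(t)\rangle$ be bounded kernels whose features lie in a common separable Hilbert space and have diameter at most $B/R$. Suppose that there are $N$ parameters $\theta_1,\dots,\theta_N$ with $\min_k\sup_x\|\phi_\theta(x)-\phi_{\theta_k}(x)\|\le\eta$ for every $\theta$. With probability at least $1-\delta$, simultaneously for all $\theta$, the quantities \eqref{dv} for $K_\theta$ satisfy
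\[
|\hKL_\theta-\KL_{R,\theta}|\le4R\eta+C\log\Big(1+\sinh(B/2)\sqrt{\log(4N/\delta)/m}\Big).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{upper}(a) to each $\theta_k$ with $L=\log(4N/\delta)$. The ball for $K_\theta$ consists of the functions $\langle v,\phi_\theta\rangle$ with $\|v\|\le R$, and both objectives in \eqref{dv} are $2$-Lipschitz in the supremum norm. Replacing $\theta$ by the nearest $\theta_k$ therefore changes each maximum by at most $2R\eta$.
\end{proof}

\section{Conclusions \& Discussion}
We have determined the minimax error of KL estimation over $\mathcal P(K,R)$, up to universal constants, for every bounded kernel, radius and sample size, and every $\delta\le1/8$. Dimension and smoothness do not affect it. The Donsker--Varadhan estimate attains it, while the GAN-based estimate can be polynomially slower.

Two questions remain. We do not claim that the factor $B-M+3$ in Theorem~\ref{upper}(b) is optimal when $M$ is known to be much smaller than $B$; bias correction may reduce it. For learned kernels we have given only an upper bound, and the true cost of learning the features is open.

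\appendix
\section{Localizing the Discriminator in RKHS}\label{app:process}
\begin{proof}[Proof of Lemma~\ref{process}]
Let $Z$ be the supremum in the lemma, and put $V=we^{a/2}$. For $j=0,1,\dots$, define
\[
U_j=\{a-j-1<g_0\le a-j\},\qquad w_j=w+j,\qquad\pi_j=Q(r\one_{U_j}).
\]
The sets $U_j$ partition $U$, and $\sum_j\pi_j\le1$. Only finitely many are nonempty, because $g_0$ is bounded. Recall that $g\le B+1$ for $g\in\mathcal G$. Hence, on $U_j$,
\begin{equation}\label{layer}
g_0>B-w_j+2,\qquad1+g-g_0<w_j .
\end{equation}
Since $w\ge3$, we have $w_j\le we^{j/3}$. Since $r\le e^{a-j}$ on $U_j$, it follows that
\begin{equation}\label{weight}
w_j^2\,Q(r^2\one_{U_j})\le V^2e^{-j/3}\pi_j .
\end{equation}

\emph{Features on a layer.} Let $z=\phi(y_0)+Df_0/R$. For $x\in U_j$, \eqref{layer} and $g_0(y_0)\le0$ give $f_0(x)-f_0(y_0)\ge B-w_j$. By Lemma~\ref{cap},
\begin{equation}\label{feat}
\|\phi(x)-z\|\le D\sqrt{2w_j/B}\qquad\text{for all }x\in U_j .
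\end{equation}

\emph{Discriminators on a layer.} Let $g=f+c\in\mathcal G$, and let $y$ satisfy $\max\{g(y),g_0(y)\}\le1$. Suppose that $\psi_g(x)>0$ for some $x\in U_j$. Then $g(x)>g_0(x)-1>B-w_j+1$. Thus both $f(x)-f(y)$ and $f_0(x)-f_0(y)$ are at least $B-w_j$. By Lemma~\ref{cap}, both $f/R$ and $f_0/R$ lie within $\sqrt{2w_j/B}$ of $(\phi(x)-\phi(y))/D$. So $u=f-f_0$ satisfies
\begin{equation}\label{disc}
\|u\|\le2R\sqrt{2w_j/B}.
\end{equation}
The product of the bounds in \eqref{feat} and \eqref{disc} is $4w_j$. There is a constant $\beta$ with $1+g-g_0=\langle u,\phi-z\rangle+\beta$ on $\mathcal X$. At the point $x$ the left side lies in $(0,w_j)$, so $|\beta|\le5w_j$.

We conclude that, for every $g\in\mathcal G$,
\[
\psi_g\one_{U_j}=\big(r\one_{U_j}(\langle u,\phi-z\rangle+\beta)\big)_+
\]
for some $u$ satisfying \eqref{disc} and some $|\beta|\le5w_j$. If $\psi_g$ vanishes on $U_j$, we take $u=0$ and $\beta=0$.

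\emph{Expectation.} Apply \eqref{contr} with $F(t)=t_+$ to the class of all such pairs $(u,\beta)$, and write $r_j=r\one_{U_j}$. Using \eqref{feat},
\begin{align*}
\E\sup_{g\in\mathcal G}(Q-Q_m)(\psi_g\one_{U_j})
&\le\frac2m\bigg[2R\sqrt{\frac{2w_j}{B}}\ \E\Big\|\sum_i\xi_ir_j(Y_i)(\phi(Y_i)-z)\Big\|+5w_j\,\E\Big|\sum_i\xi_ir_j(Y_i)\Big|\bigg]\\
&\le18\,w_j\sqrt{Qr_j^2/m}.
\end{align*}
Sum over $j$. By \eqref{weight}, the Cauchy--Schwarz inequality and $\sum_je^{-j/3}<4$,
\[
\E Z\le\frac{18V}{\sqrt m}\sum_je^{-j/6}\sqrt{\pi_j}\le\frac{36V}{\sqrt m}.
\]

\emph{Concentration.} By \eqref{layer} and \eqref{weight}, $Q(\psi_g^2\one_U)\le V^2$ for every $g\in\mathcal G$. The centered function $Q(\psi_g\one_U)-\psi_g\one_U$ therefore has variance at most $V^2$. Since $\psi_g\ge0$, it is bounded above by $Q(\psi_g\one_U)\le V$. Apply \eqref{bous} with $v=V^2$ and $c=V$, and use $2\tau\sqrt{V\E Z}\le\E Z+V\tau^2$. With probability at least $1-e^{-L}$,
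\[
Z\le2\E Z+\sqrt2V\tau+\tfrac43V\tau^2\le74V\tau,
\]
where the last step uses $m^{-1/2}\le\tau\le8^{-1/2}$.
\end{proof}

\section{Minimax Lower Bound}\label{app:const}
\begin{proof}[Proof of Theorem~\ref{minimax}(b)]
Write $\Gamma=B-\log m$.

For the upper bound, take $L=\log(4/\delta)$, $\kappa=\min\{\sqrt\Gamma,\log m\}$ and $a=\log m-\kappa\in[0,B]$. Then
\[
w=\Gamma+\kappa+3=(1+o(1))\Gamma,\qquad e^{a/2}\tau=\sqrt Le^{-\kappa/2}=o(1),\qquad B\tau=o(\Gamma).
\]
By Markov's inequality, $\log Q_mr\le L$ with probability at least $1-e^{-L}$. Lemma~\ref{sandwich} then gives $-o(\Gamma)\le\hKL-\KL(P\|Q)\le(1+o(1))\Gamma$ with probability at least $1-\delta$, uniformly over $\mathcal P(K,R)$. The estimator $\hKL-\Gamma/2$ therefore has error at most $(\frac12+o(1))\Gamma$.

For the lower bound, choose $x_1,x_2$ as in part (a) with $b\ge B-1$, and fix $p\in(\frac12,1)$. Let $P$, $Q$ and $Q'$ be supported on $\{x_1,x_2\}$, with odds of $x_1$ equal to $p/(1-p)$, $e^{-b}p/(1-p)$ and $1/(4m)$, respectively. Eventually $\log(4mp/(1-p))\le b$. Then $(P,Q)$ and $(P,Q')$ both belong to $\mathcal P(K,R)$, and $Q(x_1)\le Q'(x_1)\le1/(4m)$.

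Under either pair, all $Y_i$ equal $x_2$ with probability at least $3/4$, and the conditional laws of the data on that event agree. The error probabilities of any test thus sum to at least $3/4>2\delta$. Moreover,
\[
\KL(P\|Q)-\KL(P\|Q')=p\log\frac{Q'(x_1)}{Q(x_1)}+O(1)=p\,\Gamma+O(1).
\]
Hence $\liminf\epsilon^*/\Gamma\ge p/2$. Let $p$ tend to $1$.
\end{proof}

\section{Total Error of the GAN-based Estimate}\label{app:gan}
\begin{proof}[Proof of Theorem~\ref{ganthm}(a)]
Let $G$ be the population version of $G_m$. By optimality of $f^m$,
\[
G(f^*)-G(f^m)\le W:=\sup_{f\in\BR}(G_m-G)(f)-(G_m-G)(f^*).
\]
The functions $\log\sigma(\pm t)$ are $1$-Lipschitz, so \eqref{contr}, applied to each sample, gives $\E W\le4A/\sqrt m$. Each of the $2m$ observations changes $W$ by at most $4A/m$. Hence $W\le8A\tau$ with probability at least $1-e^{-L}$.

We next use the self-concordance argument of \cite{bach10}. The function $\Lambda(t)=\log(1+e^t)$ satisfies $\Lambda''(t+s)\ge e^{-|s|}\Lambda''(t)$. Integrating twice,
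\[
\Lambda(t+s)-\Lambda(t)-s\Lambda'(t)\ge\Lambda''(t)\,(e^{-|s|}-1+|s|)\ge\Lambda''(t)\frac{s^2}{2+|s|}.
\]
The last inequality is equivalent to $\tanh(|s|/2)\le|s|/2$. Now $G(f)=Pf-(P+Q)\Lambda(f)$, and
\[
\Lambda'(f^*)\,d(P+Q)=dP,\qquad\Lambda''(f^*)\,d(P+Q)=\frac{dP}{1+e^{f^*}} .
\]
Put $\Delta=f^m-f^*$. We have $|\Delta|\le2A$, and $f^*=g_0\le M$ almost surely. Thus
\[
G(f^*)-G(f^m)\ge\frac{P\Delta^2}{(1+e^M)(2+2A)},
\]
and so $|P\Delta|\le\sqrt{32}\,(1+A)e^{M/2}\sqrt\tau$. By Lemma~\ref{dev}, $|(P_m-P)f^m|\le2\sqrt2A\tau$ with probability at least $1-e^{-L}$. Adding the two bounds and using $\tau\le1$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ganthm}(b)]
Put $\alpha=m^{-1/4}$, and let $e_1,\dots,e_{m+2}$ be the standard basis. Set $x_1=\alpha e_1$, and $x_i=e_i$ for $i\ge2$. Define
\[
Q(x_1)=Q(x_2)=\frac13,\qquad P(x_1)=\frac{1+\alpha/2}{3},\qquad P(x_2)=\frac{1-\alpha/2}{3},
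\]
and $P(x_i)=Q(x_i)=1/(3m)$ for $i\ge3$. On the support, $\log(dP/dQ)=\langle v^*,\cdot\rangle$ with
\[
v^*=\alpha^{-1}\log(1+\alpha/2)\,e_1+\log(1-\alpha/2)\,e_2,\qquad\|v^*\|^2\le\tfrac14+(\log2)^2<1 .
\]
Write $f^m=\langle v,\cdot\rangle$. Optimality on the unit ball gives $\nabla G_m(v)=\lambda v$ for some $\lambda\ge0$, with $\|v\|=1$ if $\lambda>0$. Below, $O_p$ denotes order in probability as $m\to\infty$. Empirical masses of $x_1,x_2$ and empirical mean embeddings are within $O_p(\alpha^2)$ of their expectations.

\emph{The multiplier.} Count the indices $i\ge3$ for which $x_i$ occurs exactly once among the $2m$ observations. The expected count is $\frac{2m}{3}(1-\frac1{3m})^{2m-1}\ge2m/9$, and one observation changes the count by at most $2$. By McDiarmid's inequality, it is at least $m/9$ with probability tending to one. We work on this event. Each such index has $|\partial_iG_m(v)|\ge\sigma(-1)/m\ge1/(4m)$. Hence $\|v\|=1$ and
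\[
\lambda=\|\nabla G_m(v)\|\ge\alpha^2/12 .
\]
In the other direction, concavity gives
\[
\lambda=\langle\nabla G_m(v),v\rangle\le\langle\nabla G_m(0),v\rangle\le\tfrac12\|\mu_{P_m}-\mu_{Q_m}\|=O_p(\alpha).
\]

\emph{The first two coordinates.} Let $p_i=P_m(x_i)$, $q_i=Q_m(x_i)$ and $t_i=f^m(x_i)$. The first two coordinates of $\nabla G_m(v)=\lambda v$ read
\begin{align*}
\frac{p_1+q_1}{2}\tanh\frac{t_1}{2}+\frac{\lambda}{\alpha^2}t_1&=\frac{p_1-q_1}{2}=\frac{\alpha}{12}+O_p(\alpha^2),\\
\frac{p_2+q_2}{2}\tanh\frac{t_2}{2}+\lambda t_2&=\frac{p_2-q_2}{2}=-\frac{\alpha}{12}+O_p(\alpha^2).
\end{align*}
Here $(p_i+q_i)/2=1/3+O_p(\alpha)$. Since $|t_1|\le\alpha$, the first equation gives $(1/6+\lambda/\alpha^2)t_1=\alpha/12+O_p(\alpha^2)$. The lower bound on $\lambda$ then yields $t_1\le\alpha/3+O_p(\alpha^2)$. In the second equation both terms on the left have the sign of $t_2$, so $t_2=O_p(\alpha)$. With $\lambda=O_p(\alpha)$, this gives $t_2=-\alpha/2+O_p(\alpha^2)$.

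\emph{The estimate.} The remaining coordinates contribute
\[
\Big|\sum_{i\ge3}p_it_i\Big|\le\Big(\sum_{i\ge3}p_i^2\Big)^{1/2}\le\frac1{3\sqrt m}+\|\mu_{P_m}-\mu_P\|=O_p(\alpha^2).
\]
Therefore
\[
P_mf^m\le\tfrac13\big(\alpha/3-\alpha/2\big)+O_p(\alpha^2)=-\alpha/18+O_p(\alpha^2).
\]
Since $\KL(P\|Q)\ge0$, the claim follows.
\end{proof}

\end{document}
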